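# Only nonexpansion and monotonicity protect a (planar or irreducible) globally exponentially stable system from horseshoes under additive periodic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally exponentially stable system $\dot x=f(x)$ need not entrain when a periodic input is added to it. We ask which such systems can be driven to chaos, when $f$ is smooth and the input acts on every coordinate, with any amplitude and period. In the plane, some input produces a horseshoe if and only if $f$ is neither nonexpansive in a norm nor monotone (cooperative or triangular in suitable linear coordinates). A single stable subharmonic response guarantees that such an input exists. In any dimension, if the Jacobians have no nontrivial common invariant subspace, we determine exactly which unstable dimensions the horseshoes can have. Both characterizations fail under global asymptotic stability alone.

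## I. INTRODUCTION

A system entrains if it responds to every periodic input by settling on a unique oscillation of the same period. Contractive systems do so [2]. Duvall and Sontag [1] showed that a globally exponentially stable (GES) system may not, by choosing an additive input which turns a circle into an unstable orbit. They also showed that a Riemannian contraction metric which survives all constant additive inputs must be constant. This suggests a further question. How badly can entrainment fail for a given GES system, and is it always a constant geometric structure that limits the failure?

The published results that we know give sufficient conditions on one side or the other. Small inputs entrain under local exponential and input-to-state stability [3]. Bounded solutions of periodic cooperative systems become periodic in the planar and strongly tridiagonal cases [4], [5], a fact explained by total positivity [6]. Chaos has been obtained for particular systems that converge under constant inputs [7], [8], for kicked limit cycles [9], [10], and for switching between planar oscillators [11].

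We give a necessary and sufficient condition for smooth GES systems with unrestricted additive inputs. If the Jacobians are irreducible, there are only two obstructions to a horseshoe with $k$ unstable directions: the Jacobians cannot stretch $k$ directions without bound, or their $k$th compounds preserve a constant cone (Theorem 1). In the plane we remove the irreducibility assumption and also obtain observable chaos (Theorem 3). In particular, the example of [1] can be made chaotic.

The proof resembles the creation of homoclinic tangencies in the absence of a dominated splitting [12]. There one may perturb the map freely. Here $f$ is fixed and every state receives the same input, so a tangency might be impossible to bend into a fold. We classify the irreducible systems for which this happens, and use GES to show that they are nonexpansive.

## II. Background and notation

Throughout, $n\ge2$, the map $f:\mathbb R^n\to\mathbb R^n$ is $C^\infty$, and we study
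$$\dot x=f(x)+u(t).$$
Inputs are measurable and essentially bounded; those we construct are smooth. If $u$ has period $T$, the Poincaré map $P:x(0)\mapsto x(T)$ is defined on the open set where the solution exists up to time $T$. We write $\phi_t$ for the unforced flow.

**Definition 1.** We call $f$ *GES* if there are $C,\alpha>0$ such that $|\phi_t(x)|\le Ce^{-\alpha t}|x|$ for all $x$ and all $t\ge0$.

This includes the definition in [1], where $C=1$. It implies that $f(0)=0$ and that $Df(0)$ is Hurwitz.

**Definition 2.** A *horseshoe of index $k$* is a compact hyperbolic invariant set of $P$, with $k$-dimensional unstable bundle, on which $P$ is conjugate to the full shift on two symbols. A *stable subharmonic of order $m$* is an asymptotically stable cycle of $P$ of least period $m\ge2$.

Horseshoes persist under $C^1$-small perturbations [13]. Their fixed points have homoclinic points, so $1\le k\le n-1$.

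Our conditions concern the semigroup
$$S=\{e^{t_mDf(a_m)}\cdots e^{t_1Df(a_1)}:\ m\ge1,\ t_i\ge0,\ a_i\in\mathbb R^n\}.$$
Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed by decreasing modulus.

**Definition 3.** We call $f$ *irreducible* if only $\{0\}$ and $\mathbb R^n$ are invariant under all $Df(a)$. The *expansion rank* $p(f)$ is the number of indices $i$ for which $\sigma_i$ is unbounded on $S$. We call $f$ *nonexpansive* if, for some norm, every $Df(a)$ has logarithmic norm at most $0$.

Irreducibility says that the system is not a cascade in any linear coordinates. Nonexpansiveness is equivalent to $p(f)=0$: for bounded $S$ one uses the norm $\sup_{g\in S}|gv|$ of Rota and Strang [14].

A matrix $g$ acts on $\bigwedge^k\mathbb R^n$ by its multiplicative compound $g^{(k)}$. We put $V_k=\bigwedge^k\mathbb R^n$, with one exception. In the *symplectic case*, $n\ge4$ and the Lie derivative $\mathcal L_f\omega$ is a multiple of $\omega$ for some constant symplectic form $\omega$. Then $V_k$ is the span of the $k$-vectors of $\omega$-isotropic $k$-planes. (For irreducible GES systems, Lemma 3 shows that $\omega$ is unique up to scale.)

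**Definition 4.** We call $f$ *$k$-monotone* if there is a proper cone $K\subset V_k$ with $g^{(k)}K\subset K$ for all $g\in S$. Here proper means closed, convex, pointed and with nonempty interior. For $n=2$, we call $f$ *monotone* if it is $1$-monotone or reducible, that is, cooperative or triangular in some linear coordinates.

Taking $K$ to be the positive orthant of $\bigwedge^k\mathbb R^n$ gives the $k$-cooperative systems of [15]. General cones for compound matrices appear in [16].

## III. Losing entrainment to chaos

We begin with three examples. The first two use the theorems proved below.

### A. A GES system with horseshoes of every index

Let $J$ be skew-symmetric, and let
$$f(x)=\left(-1+\tfrac12\sin|x|^2\right)x+Jx .$$
This system is GES, since $x^Tf(x)\le-|x|^2/2$. For $n=2$ and $J$ the rotation by $\pi/2$, it is the example of [1].

For a unit vector $v$,
$$Df(rv)=\left(-1+\tfrac12\sin r^2\right)I+J+r^2\cos(r^2)\,vv^T.$$
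Thus both $vv^T$ and $-vv^T$ are limits of matrices $r^{-2}Df(rv)$. It follows that $\overline S$ contains all positive definite matrices, and hence the group $GL_n^+$ which they generate. So $f$ is irreducible, we are not in the symplectic case, and $p(f)=n$.

For $0<k<n$, the $k$th compounds of the diagonal $\pm1$ matrices of determinant one sum to zero. They cannot all preserve a proper cone. By Theorem 1, horseshoes of every index $1,\dots,n-1$ occur.

### B. A system which is stable under every constant input

In the plane, with $J$ the same rotation, take $f(x)=-x+|x|^2Jx$. This system is GES, and its Jacobians have eigenvalues $-1\pm i\sqrt3|x|^2$. Under a constant input, solutions are bounded, the divergence is negative, and all equilibria are sinks. The Poincaré–Bendixson theorem and connectedness of the plane give a globally asymptotically stable equilibrium.

The nonreal eigenvalues exclude monotonicity. Also, $\overline S$ contains the compact groups $\{e^{tJ(I+2vv^T)}\}$ for all unit vectors $v$. They preserve no common ellipse, so they generate an unbounded group. By Theorem 3, periodic inputs produce observable chaos. This is a planar instance of the phenomenon discussed in [7].

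### C. Asymptotic stability is not enough

Consider
$$\dot x_1=-x_1-x_2-\tfrac12x_1^2+u_1,\qquad \dot x_2=x_1-x_2+\tfrac12x_1^2+x_1x_2+\tfrac12x_1^3+u_2 .$$
The Jacobian at $0$ has eigenvalues $-1\pm i$, and the Jacobian at $(0,-3)$ has negative determinant. So $f$ is irreducible, not monotone and not nonexpansive.

However, in the global coordinates $z_1=x_1$, $z_2=x_2+x_1^2/2$, we have
$$\dot z_1=-z_1-z_2+u_1,\qquad \dot z_2=z_1-z_2+u_1z_1+u_2.$$
The unforced system is globally asymptotically and locally exponentially stable. Every Poincaré map is affine in $z$, so there is never a horseshoe.

## IV. Expansion, invariant cones, and horseshoes

This section proves our main result.

**Theorem 1.** *Let $f$ be GES and irreducible, and let $1\le k\le n-1$. Some periodic input produces a horseshoe of index $k$ if and only if $k\le p(f)$ and $f$ is not $k$-monotone.*

To construct a horseshoe, we will fold the state space during one part of the period and stretch it during the rest.

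### A. Connecting inputs and Jacobians

Put $X_a(x)=f(a+x)-f(a)$. A *word* is a finite composition of flow maps $\exp(tX_a)$ with $t\ge0$. Words fix $0$, and their derivatives at $0$ are exactly the elements of $S$.

**Lemma 1.** *Let $f(0)=0$, let $G,H$ be words, and let $e\in\mathbb R^n$. On any compact set of pairs $(x,\nu)$ where it is defined, the map $H(G(x)+\nu e)$ is a $C^2$ limit of Poincaré maps of inputs $u_0+\nu u_1$, where $u_0,u_1$ are smooth and have a common period.*

*Proof.* As in [1], we prescribe a trajectory and solve for the input. To approximate $\exp(tX_a)$, take a smooth $\rho:[0,t]\to[0,1]$ vanishing near the endpoints. Set $\gamma=\rho a$ and $u=\dot\gamma-f(\gamma)$. Then $d=x-\gamma$ satisfies $\dot d=X_{\gamma}(d)$, and $d=x$ at both endpoints. Now let $\rho\to1$ in $L^1$.

To approximate the translation, take a smooth $\beta:[0,\tau]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $\tau$. Set $u=\nu\dot\beta e$. Then $d=x-\nu\beta e$ satisfies $\dot d=f(d+\nu\beta e)$. Now let $\tau\to0$.

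In both cases Gronwall's inequality gives convergence together with derivatives. These inputs vanish near their endpoints, so their concatenation extends to a smooth periodic input. ∎

**Lemma 2.** *Let $F$ be a composition of Poincaré maps, words and translations. For $x,y$ in its domain, $DF(x)\in\overline S$, and $F(x)-F(y)=B(x-y)$ for some invertible $B\in\overline S$.*

*Proof.* Variations, and differences of two solutions, satisfy linear equations whose coefficients are averages of Jacobians. Approximate the coefficients by piecewise constant convex combinations of Jacobians, and apply the Lie product formula. This shows that the transition matrices lie in $\overline S$. ∎

### B. Only two groups can occur

Let $\mathfrak g$ be the Lie algebra generated by the Jacobians. The vector fields whose Jacobians lie in $\mathfrak g$ form a Lie algebra under $[X,Y]=DY\,X-DX\,Y$. Let $\mathfrak g^{(2)}$ be the space of its homogeneous cubic members.

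We use Cartan's theorem [17]: an irreducible complex Lie subalgebra of $\mathfrak{gl}_n(\mathbb C)$ with $\mathfrak g^{(2)}\neq0$ is $\mathfrak{gl}_n$, $\mathfrak{sl}_n$, $\mathfrak{sp}(\omega)$ or $\mathbb CI\oplus\mathfrak{sp}(\omega)$.

**Lemma 3.** *Let $f$ be GES, irreducible and nonlinear. Then either $\mathfrak g=\mathfrak{gl}_n(\mathbb R)$, or $n\geq4$ and $\mathfrak g=\mathbb RI\oplus\mathfrak{sp}(\omega)$ for a real symplectic form $\omega$. In the second case, $\mathcal L_f\omega=c\omega$ for a constant $c<0$.*

*Proof.* If $\mathfrak g$ is reducible over $\mathbb C$, it commutes with a complex structure on $\mathbb R^n$. Then $f$ is holomorphic, and $\phi_t$ is entire with linear growth for $t\ge0$. By Liouville's theorem $f$ is linear, which is excluded.

Next suppose $\mathfrak g^{(2)}=0$. The cubic Taylor terms of $f$ then vanish at every point, so $f(x)=Ax+q(x)$ with $q$ homogeneous quadratic. The flow of $\varepsilon Ax+q(x)$ is $\varepsilon\phi_{\varepsilon t}(x/\varepsilon)$, which is bounded by $C|x|$. Letting $\varepsilon\to0$, we see that all forward solutions of $\dot x=q(x)$ are bounded.

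Write $q(x)=x^2$ for a commutative bilinear product, and put $x^{j+1}=xx^j$. For a constant field $v$, the cubic field $[q,[q,[q,v]]]$ must vanish. Explicitly,
$$x^3v-x^2(xv)-2x(x^2v)+2x(x(xv))=0.$$
Setting $v=x$ gives $x^4=x^2x^2$. By Albert's theorem [18], in a commutative real algebra satisfying this identity, each element $x$ generates an associative subalgebra.

This subalgebra has no nonzero idempotent $e$, since $e/(1-t)$ would be an unbounded solution. It is therefore nilpotent, and the solution starting at $x$ is the polynomial $\sum_{j\ge0}t^jx^{j+1}$. Boundedness gives $x^2=0$. So $f$ is again linear.

Thus Cartan's theorem applies to $\mathfrak g\otimes\mathbb C$. The traceless cases are excluded because $Df(0)$ is Hurwitz. In the last case, the line $\mathbb C\omega$ is determined by $\mathfrak g\otimes\mathbb C$. It is therefore invariant under conjugation, and we may take $\omega$ real. For $n=2$ this case is $\mathfrak{gl}_2$. For $n\ge4$, differentiating $\mathcal L_f\omega=c(x)\omega$ gives $dc\wedge\omega=0$, so $c$ is constant. Its value is $\frac2n\operatorname{tr}Df(0)<0$. ∎

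In Lemmas 4–7 we assume that **$f$ is GES and irreducible, and $1\le k\le\min(p(f),n-1)$**. Then $f$ is nonlinear, because a linear GES system has bounded $S$.

Let $\mathbf G$ be the connected group with Lie algebra $\mathfrak g$, namely $GL_n^+$ or $\mathbb R_{>0}\,Sp(\omega)$. In the symplectic case we compute singular values in Darboux coordinates, which does not change $p(f)$. We restrict $g^{(k)}$ to $V_k$, and use the following standard facts.

- **(F1)** $\mathbf G$ is transitive on nonzero vectors. The rank-one nilpotent elements of $\mathfrak g$ span $\mathfrak{sl}_n$ or $\mathfrak{sp}(\omega)$, and the images of any nonzero vector under them span $\mathbb R^n$.
- **(F2)** In the symplectic case, each $g\in\overline S$ multiplies $\omega$ by a factor in $[0,1]$. Hence its unstable subspace is isotropic, and $\sigma_i\sigma_{n+1-i}\le1$. In particular $k\le p(f)\le n/2$.
- **(F3)** For $g\in\mathbf G$, the singular value decomposition within $\mathbf G$ gives $\|g^{(k)}\|=\sigma_1\cdots\sigma_k$. The representation $V_k$ is absolutely irreducible. By Burnside's theorem and analyticity, for $0\neq B\in\operatorname{End}V_k$, the function $\operatorname{tr}(Bg^{(k)})$ vanishes on no nonempty open subset of $\mathbf G$.
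- **(F4)** If finitely many elements $A_i$ generate the Lie algebra of a Lie group, then for every $\varepsilon>0$ the products of factors $e^{tA_i}$, $t\ge0$, of total time less than $\varepsilon$ have nonempty interior [19].

Let $S^\circ$ be the interior of $S$ in $\mathbf G$. It is nonempty by (F4), and it is preserved under multiplication by $S$ on either side.

The cone construction in the next lemma is familiar from bilinear control theory [20].

**Lemma 4.** *Let $\xi\in V_k$ and $\eta\in V_k^*$ be nonzero, and suppose that $\psi(g)=\eta(g^{(k)}\xi)$ is nonnegative on $S$. Then $\psi>0$ on $S^\circ$, and $f$ is $k$-monotone.*

*Proof.* Suppose $\psi(g)=0$ with $g\in S^\circ$. If $Z\in\mathfrak g$ is nilpotent of rank one, then $\psi(e^{sZ}g)$ is affine in $s$ and has a local minimum at $0$. So it vanishes identically. It also vanishes identically for $Z=I$. Applying this successively to a basis $Z_1,\dots,Z_d$ of $\mathfrak g$ made of such elements gives
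$$\psi(e^{s_dZ_d}\cdots e^{s_1Z_1}g)=0$$
for all small $s_i$. This contradicts (F3).

Now let $K$ be the closed convex cone generated by $\{g^{(k)}\xi:g\in S\}$. It is invariant, and $\eta\ge0$ on it. By (F3) it lies in no hyperplane, so it has interior. If $\pm\zeta\in K$, then $\eta(g^{(k)}\zeta)=0$ on $S$, and (F3) gives $\zeta=0$. Thus $K$ is proper. ∎

### C. Producing a saddle

**Lemma 5.** *Some $h\in S$ has real eigenvalues*
$$\lambda_1>\dots>\lambda_k>1>\lambda_{k+1}>\dots>\lambda_n>0,\qquad\lambda_k\lambda_{k+1}<1,$$
*with no resonance $\lambda_i=\prod_j\lambda_j^{m_j}$ for integers $m_j\ge0$ with $\sum m_j\ge2$.*

*Proof.* Choose $g_j\in S$ with $\sigma_k(g_j)\to\infty$ and $g_j^{(k)}/\|g_j^{(k)}\|\to B$. By (F3), some $w\in S^\circ$ has $\operatorname{tr}(Bw^{(k)})\ne0$. Hence there is $c>0$ such that, for large $j$,
$$|\lambda_1\cdots\lambda_k|(g_jw)\ge c\,(\sigma_1\cdots\sigma_k)(g_j).$$
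On the other hand,
$$|\lambda_1\cdots\lambda_{k-1}|(g_jw)\le\|w\|^{k-1}(\sigma_1\cdots\sigma_{k-1})(g_j).$$
So $|\lambda_k(g_jw)|>1$ for some $j$. The path $g_jwe^{tDf(0)}$, $t\geq0$, stays in $S^\circ$ and tends to zero. It therefore contains an element $g$ with $|\lambda_k(g)|=1$. After a small perturbation, followed by multiplication by a scalar near $1$, we may also assume that $g$ has distinct eigenvalues.

Write $g=g_eg_h$, where the two factors act on each eigenvector by $\lambda/|\lambda|$ and by $|\lambda|$. Both lie in $\mathbf G$. The closed group generated by $g_e$ is a compact abelian Lie group commuting with $g_h$, and its elements of finite order are dense. Replacing $g_e$ by a nearby element of finite order shows that some power of $g_h$ lies in $S^\circ$.

This power has $\lambda_k=1$, and it is positive and diagonal in some basis (a Darboux basis in the symplectic case). Perturb its entries within $\mathbf G$ to make them distinct, and rescale to restore $\lambda_k=1$. Finally, multiply by $1+\varepsilon$. The inequalities hold for all small $\varepsilon>0$, and each of the countably many resonances holds for at most one $\varepsilon$. ∎

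### D. An expanding GES system must bend lines

Let $\mathfrak h$ be the Lie algebra generated by the $2$-jets at $0$ of the fields $X_a$. We write its elements as $A+q$, with $A$ linear and $q$ homogeneous quadratic. The linear parts fill $\mathfrak g$. Let $\mathfrak n$ be the ideal of elements with $A=0$.

**Lemma 6.** *For every $v\ne0$, the subspace $W(v)=\mathbb Rv+\{q(v):q\in\mathfrak n\}$ equals $\mathbb R^n$.*

*Proof.* Suppose not.

*Step 1: $W(v)=\mathbb Rv$ for all $v\neq0$.* Since $\mathfrak n$ is an ideal, it is invariant under $q\mapsto g\circ q\circ g^{-1}$ for $g\in\mathbf G$. Thus $W(gv)=gW(v)$. The only proper subspaces containing $v$ and invariant under its stabilizer are $\mathbb Rv$ and, in the symplectic case, the $\omega$-orthogonal complement $v^\perp$. By transitivity, the same alternative holds for every $v$.

In the symplectic case, each $q\in\mathfrak n$ satisfies $\mathcal L_q\omega=0$ by Lemma 3, and has Hamiltonian $\frac13\omega(q(v),v)$. So $W(v)\subset v^\perp$ for all $v$ forces $\mathfrak n=0$. This proves the claim.

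*Step 2: $f$ preserves a flat projective structure.* Since $I\in\mathfrak g$, there is an element $I+q_0\in\mathfrak h$. Write $q_0(v)=-\frac12\Gamma(v,v)$ with $\Gamma$ symmetric and bilinear. The bracket of $I+q_0$ with the jet of $X_a$ lies in $\mathfrak n$. By Step 1, for all $a$ and $v$,
$$D^2f(a)(v,v)-Df(a)\Gamma(v,v)+2\Gamma(Df(a)v,v)\in\mathbb Rv.$$
The left side is $(\mathcal L_f\nabla)(v,v)$, where $\nabla$ is the torsion-free connection with constant Christoffel symbols $\Gamma$. Thus $f$ is a projective vector field of $\nabla$: its flow preserves unparametrized geodesics. Constant fields are projective too, and so are all $X_a$ and their brackets. In particular, some projective field $Y$ has $Y(0)=0$ and $DY(0)=I$.

By Weyl's theorem [21], the geodesics of $\nabla$ can be locally mapped to straight lines if and only if a certain projectively invariant tensor $\mathcal T$ vanishes. This tensor has type $(1,3)$ for $n\ge3$ and type $(0,3)$ for $n=2$. At the origin, $\mathcal L_Y\mathcal T=0$ reads $2\mathcal T(0)=0$ or $3\mathcal T(0)=0$. Translation invariance then gives $\mathcal T\equiv0$.

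Since $\mathbb R^n$ is simply connected, there is a developing local diffeomorphism $\delta:\mathbb R^n\to\mathbb{RP}^n$. It carries each projective vector field to the field induced by a unique traceless matrix.

*Step 3: a formula for $f$.* We use the correspondence between abelian projective actions and commutative algebras (compare [22]). The coordinate fields give commuting matrices $C_1,\dots,C_n$, and
$$\delta(x)=\left[e^{\sum x_iC_i}w\right]$$
for some $w\in\mathbb R^{n+1}$. The vectors $w,C_1w,\dots,C_nw$ form a basis, because $\delta$ is a local diffeomorphism.

Let $\mathcal A$ be the commutative algebra generated by $I$ and the $C_i$. An element of $\mathcal A$ which kills $w$ kills this whole basis. So evaluation at $w$ identifies $\mathcal A$ with $\mathbb R^{n+1}$, and $x\mapsto\sum x_iC_i$ identifies $\mathbb R^n$ with $\mathcal A/\mathbb R1$. In these terms, $f$ is the projection of
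$$\tilde f(x)=e^{-x}L(e^x),\qquad x\in\mathcal A,$$
for some linear map $L:\mathcal A\to\mathcal A$. This has two consequences.

First, $D\tilde f(x)v=e^{-x}L(e^xv)-v\tilde f(x)$. Hence a proper ideal of $\mathcal A$ which is invariant under $L$ projects injectively onto a common invariant subspace of the Jacobians. By irreducibility, *its dimension is $0$ or $n$*.

Second, $\tilde f$ is forward complete, since $f$ is and the remaining coordinate is obtained by a quadrature. Along solutions, $z=e^x$ satisfies $\dot z=Lz$. Therefore $e^{tL}\Omega\subset\Omega$ for $t\ge0$, where $\Omega=\exp\mathcal A$.

*Step 4: the possible algebras.* The algebra $\mathcal A$ is a product of local algebras with residue fields $\mathbb R$ or $\mathbb C$. The set $\Omega$ is the identity component of its group of units. It consists of the elements whose real residues are positive and whose complex residues are nonzero.

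Suppose there is a complex residue map $\chi$. Take $z\in\ker\chi$ whose other residues satisfy these conditions. Since $z\notin\Omega$, we have $e^{-tL}z\notin\Omega$ for $t>0$. For small $t$ this forces $\chi(e^{-tL}z)=0$, and hence $Lz\in\ker\chi$. Such $z$ form a nonempty open subset of $\ker\chi$. So $\ker\chi$ is an invariant ideal of dimension $n-1$, which is impossible.

All residues are therefore real. Then $\overline\Omega$ is a convex cone, and the largest subspace it contains is the nilradical $\mathcal R$. So $\mathcal R$ is invariant under $L$, and its dimension is $0$ or $n$.

If $\mathcal R=0$, then $\mathcal A=\mathbb R^{n+1}$, the set $\Omega$ is the positive orthant, and $L$ is Metzler. Here $\tilde f_i=\sum_jL_{ij}e^{x_j-x_i}$ has Metzler Jacobians with zero row sums. Their exponentials are stochastic matrices, which do not increase the norm $\max_ix_i-\min_ix_i$ on $\mathcal A/\mathbb R1$. This contradicts $p(f)\ge1$.

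If $\dim\mathcal R=n$, subtract a multiple of the identity from $L$ so that $L\mathcal A\subset\mathcal R$. This does not change $f$. Identifying $\mathbb R^n$ with $\mathcal R$, we get $\phi_t(x)=\log(e^{tL}e^x)$, which is polynomial in $x$ by nilpotency. The bound $|\phi_t(x)|\le C|x|$ makes it linear. So $f$ is linear, again a contradiction. ∎

The example of Section III-C is the last case, with $\mathcal A=\mathbb R[s]/(s^3)$.

### E. Producing a fold

Fix a word $H$ with $DH(0)=h$ as in Lemma 5. Choose linear coordinates $\mathbb R^k\times\mathbb R^{n-k}$ in which $h$ is diagonal, with expanding block $h_+$ and contracting block $h_-$.

Sternberg's theorem [23] says that a $C^\infty$ local diffeomorphism is $C^\infty$ linearizable at a nonresonant hyperbolic fixed point. So there is a chart $(x,y)$ at $0$, tangent to the identity, in which
$$H(x,y)=(h_+x,h_-y)\quad\text{on }\mathcal B=\{|x|<r,\ |y|<r\}.$$
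It follows that $H^N(x,y)=(h_+^Nx,h_-^Ny)$ whenever $(x,y)\in\mathcal B$ and $|h_+^Nx|<r$.

For a word $G$ and a vector $e$, put $G_\nu=G+\nu e$ in the linear coordinates. Denote its components in the chart by $(G^1_\nu,G^2_\nu)$, and set $\Phi(x,\nu)=G_\nu^1(x,0)$.

**Lemma 7.** *If $f$ is not $k$-monotone, then $G$ and $e$ can be chosen so that $D_x\Phi(0,0)$ has corank one and*
$$\ell\,D_x^2\Phi(0,0)(v,v)\ne0,\qquad \ell\,\partial_\nu\Phi(0,0)=1,$$
*where $v$ and $\ell$ span its right and left kernels.*

*Proof.* Let $g_{11}$ be the upper left $k\times k$ block of $g$. The function $\psi(g)=\det g_{11}$ has the form $\eta(g^{(k)}\xi)$, where $\xi$ is the $k$-vector of the unstable subspace of $h$. By (F2), $\xi\in V_k$. We have $\psi(I)=1$, and Lemma 4 gives a word $G_-$ with $\psi(DG_-(0))<0$.

Let $\mathbf H$ be the connected Lie group of $2$-jets with Lie algebra $\mathfrak h$. The map $\pi:\mathbf H\to\mathbf G$ taking linear parts is open. Let $\Sigma^\circ$ be the interior in $\mathbf H$ of the set of jets of words.

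By (F4), there is $j_0\in\Sigma^\circ$ so close to the identity that $\psi\circ\pi$ is positive at $j_0$ and negative at $G_-\circ j_0$. Scaling the times in $G_-$ joins these two jets by a path in $\Sigma^\circ$. Hence the open set $\pi(\Sigma^\circ)$ contains some $g$ with $g_{11}$ singular.

Let $v$ and $\ell$ be nonzero right and left null vectors of $g_{11}$, and put $\bar v=(v,0)$. By (F1), some rank-one nilpotent $Z\in\mathfrak g$ has $(\ell,0)Zg\bar v\ne0$. Replacing $g$ by $(I+sZ)g$, with $s\neq0$ small, raises the rank of $g_{11}$ by exactly one. Repeating this as needed, we may assume that the corank is exactly one.

Choose $j\in\Sigma^\circ$ over $g$. The covector $\bar\ell=(\ell,0)g$ is nonzero and annihilates $\bar v$. By Lemma 6, some $q\in\mathfrak n$ has $\bar\ell\,q(\bar v)\ne0$. For small $s$, the jet $j\circ(\mathrm{id}+sq)$ is still the jet of a word, with the same linear part. This replacement changes $\ell D_x^2\Phi(0,0)(v,v)$ by $2s\,\bar\ell\,q(\bar v)$, so we can make that number nonzero. Finally, choose $e$ with $(\ell,0)e=1$. ∎

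### F. Proof of Theorem 1

*Sufficiency.* Take $G$ and $e$ from Lemma 7. Lyapunov–Schmidt reduction turns $\Phi=0$ into a scalar equation $\nu=cs^2+O(s^3)$ with $c\ne0$. We can thus fix a small $\nu$ for which $\Phi(\cdot,\nu)$ has two distinct nondegenerate zeros $q_1,q_2$, with $(q_i,0)$ and $G_\nu(q_i,0)$ in $\mathcal B$.

The map $F(x,y)=(G^1_\nu(x,y),y)$ is a local diffeomorphism at each $(q_i,0)$ and sends it to $0$. On a small closed ball $\mathcal D$ about $0$, it has inverse branches $F_1^{-1},F_2^{-1}$ with disjoint images in $\mathcal B\cap G_\nu^{-1}(\mathcal B)$.

Put $R=H^N\circ G_\nu$. Given $(s_j)\in\{1,2\}^{\mathbb Z}$, the points $z_j=(x_j,y_j)=F_{s_j}^{-1}(w_j)$ form an orbit of $R$ provided that
$$w_j=\left(h_+^{-N}x_{j+1},\ h_-^NG^2_\nu(z_{j-1})\right)\qquad(j\in\mathbb Z).$$
For large $N$, uniformly in $(s_j)$, the right side defines a map of $\mathcal D^{\mathbb Z}$ into itself with Lipschitz constant at most $\frac12$ in the supremum norm. So there is a unique solution. (This is the anti-integrable limit argument of [24].)

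The $j$th equation involves only neighboring indices. Hence, if two itineraries agree for $|j|\le m$, their values of $w_0$ differ by at most $2^{-m}\operatorname{diam}\mathcal D$. The map $(s_j)\mapsto z_0$ is thus continuous. It is injective, since the branches have disjoint images and $R$ is injective. It therefore conjugates the shift to $R$ on a compact set.

To check hyperbolicity, write $(a,b)=DF\,\zeta$ for a tangent vector $\zeta$ on this set, and put $\|\zeta\|=\max(|a|,|b|)$. This norm is equivalent to the Euclidean norm, uniformly in $N$. The vector $\zeta'=DR\,\zeta$ has $x$-component $h_+^Na$, and $b'=h_-^NDG_\nu^2\,\zeta$. For large $N$, therefore,
$$|a|\le\tfrac12\|\zeta'\|,\qquad |b'|\le\tfrac12\|\zeta\|.$$
So the cone $|a|\ge|b|$ is strictly invariant and expanded under $DR$, and the cone $|b|\ge|a|$ is strictly invariant and expanded under $DR^{-1}$. By the cone criterion [13], $R$ has a horseshoe of index $k$. By Lemma 1 and persistence, so does some Poincaré map.

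*Necessity.* Suppose $P$ has a horseshoe of index $k$, with a fixed point $x_*$. The powers of $DP(x_*)$ lie in $\overline S$ and have unbounded $\sigma_k$. Thus $k\le p(f)$, and the facts of Section IV-B apply.

Suppose that $f$ is $k$-monotone, with cone $K$. By Lemma 4, applied to all nonzero $\xi\in K$ and $\eta\in K^*$, each element of $S^\circ$ maps $K\setminus\{0\}$ into $\operatorname{int}K$.

By (F4), there are words $G$ with $DG(0)\in S^\circ$ which are arbitrarily $C^1$-close to the identity on any given compact set. For such a word, the map
$$Q(x)=x_*+G(P(x)-x_*)$$
has a horseshoe of index $k$. This horseshoe contains $x_*$, since $x_*$ is the only fixed point of $Q$ near $x_*$. Moreover, $M=DQ(x_*)$ satisfies $M^{(k)}(K\setminus\{0\})\subset\operatorname{int}K$.

Let $E^u,E^s$ be the unstable and stable subspaces of $M$. The dominant eigenvector of $M^{(k)}$ is the $k$-vector $\xi$ of $E^u$, which lies in $V_k$ by (F2). The dominant left eigenvector $\eta$ is the exterior product with the $(n-k)$-vector of $E^s$. By the Perron–Frobenius theorem for proper cones, we may choose signs so that $\xi\in\operatorname{int}K$ and $\eta>0$ on $K\setminus\{0\}$.

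Take a point $y$ homoclinic to $x_*$, and put $d_j=Q^j(y)-x_*\neq0$. The direction of $d_j$ approaches $E^u$ as $j\to-\infty$, and approaches $E^s$ as $j\to+\infty$. For large $m$ we therefore have the following two planes.

- A $k$-plane $\Pi$ containing $d_{-m}$, whose $k$-vector lies in $K$. By (F1), we can take the image of $E^u$ under an element of $\mathbf G$ near $I$.
- An $(n-k)$-plane $\Pi'$ containing $d_m$, so close to $E^s$ that the exterior product with its $(n-k)$-vector is positive on $K\setminus\{0\}$.

By Lemma 2, $d_m=Bd_{-m}$ for some invertible $B\in\overline S$. The $k$-vector of $B\Pi$ lies in $K\setminus\{0\}$, so $B\Pi\cap\Pi'=\{0\}$. But both planes contain $d_m$, a contradiction. ∎

## V. Generalizations and comments

A horseshoe need not attract typical solutions. We now show that for $k=1$ the same construction produces attractors, and then complete the planar case.

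### A. Stable subharmonics and the quadratic family

We use the rescaling familiar from homoclinic bifurcations [25].

**Theorem 2.** *Let $f$ be GES and irreducible, and neither nonexpansive nor $1$-monotone. For every $\varepsilon>0$ there are smooth inputs $u_0,u_1$ with a common period, and local coordinates $(X,Y)\in\mathbb R\times\mathbb R^{n-1}$, in which the Poincaré map of $u_0+au_1$ differs from*
$$(X,Y)\mapsto(X^2+Y_1+a,\ 0)$$
*by less than $\varepsilon$ in $C^2$, as a function of $(X,Y,a)\in[-5,5]^{n+1}$. In particular, for each $m\geq2$ some periodic input produces a stable subharmonic of order $m$.*

*Proof.* Apply Lemmas 5 and 7 with $k=1$ and $\ell=1$. Then
$$G^1_\nu(x,y)=\nu+c^Ty+bx^2+O\big(|x|^3+(|y|+|\nu|)(|x|+|y|+|\nu|)\big),$$
where $b\ne0$, and $c\ne0$ because $DG(0)$ is invertible. Also $G_0^2(0)=0$.

Put $\tau=\lambda_1^{-N}$, and substitute $x=\tau X/b$, $y=\tau^2Y/b$ and $\nu=\tau^2a/b$. The map $H^N\circ G_\nu$ becomes
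$$X'=X^2+c^TY+a+O(\tau),\qquad Y'=O\big((\lambda_1\lambda_2)^N\big),$$
with errors measured in $C^2$ on compact sets. Both errors tend to zero as $N\to\infty$. A linear change of $Y$ turns $c^TY$ into $Y_1$, and Lemma 1 gives the inputs.

For each $m$ there is a parameter $a\in[-2,0]$ at which the critical point of $X^2+a$ has least period $m$ [26]. The corresponding cycle of the limit map lies in $[-2,2]\times\{0\}$, and all its multipliers are zero. It therefore persists as an asymptotically stable cycle. ∎

### B. A complete answer in the plane

An invariant probability measure is *SRB* if it has a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds. It is *physical* if it gives the time averages for a set of initial states of positive Lebesgue measure.

We use Berger's theorem [27]: if $B(X,Y,a)$ is sufficiently small in $C^2$, then the planar map $(X^2+Y+a,0)+B(X,Y,a)$ has an ergodic hyperbolic SRB measure for a set of parameters $a$ near $-2$ of positive Lebesgue measure.

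**Theorem 3.** *Let $n=2$ and let $f$ be GES. The following are equivalent.*

1. *$f$ is neither nonexpansive nor monotone.*
2. *Some periodic input produces a horseshoe.*
3. *Some Poincaré map has positive topological entropy on a compact invariant set.*
4. *Some periodic input produces a stable subharmonic.*

*When these hold, stable subharmonics of every order occur for suitable inputs. Moreover, there is a family of smooth periodic inputs $u_0+au_1$ whose Poincaré maps have a physical SRB measure for a set of $a$ of positive Lebesgue measure.*

*Proof.* Assume 1. Then $f$ is irreducible, $p(f)\geq1$, and $f$ is not $1$-monotone. Theorem 1 gives 2, which implies 3. Theorem 2 gives 4, with every order.

For the last claim, take the error term in Theorem 2 and cut it off outside $[-4,4]^3$. Berger's theorem applies to the resulting map. For $|a|\le3$, every orbit has $|Y|\le1$ after one step, and from then on it escapes if ever $|X|\ge3$. So the SRB measure is supported in $[-3,3]\times[-1,1]$. Near this set the map agrees with the Poincaré map, which is a diffeomorphism onto its image. An ergodic hyperbolic SRB measure of a $C^2$ diffeomorphism is physical [28].

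It remains to show that 3 and 4 fail if 1 fails.

Suppose $f$ is nonexpansive. Then $P$ is globally defined and $1$-Lipschitz in a norm, so it has zero entropy on compact invariant sets. Let $x_*$ be an asymptotically stable fixed point of $P^m$. Its basin is open, and contains a ball of some radius $2r$ about $x_*$. Any point within $r$ of the basin eventually enters that ball, so the basin is also closed. It is thus the whole plane. It contains $P(x_*)$, which is also fixed by $P^m$, so $P(x_*)=x_*$.

Suppose $f$ is monotone. We show that every recurrent point $x$ of $P$ is fixed, following [4]. In the cooperative case, the difference $x(t+T)-x(t)$ satisfies a linear equation which preserves the two quadrants $\pm\mathbb R^2_+$. Either it enters one of them and stays there, or it always remains in one of the other two open quadrants. So both coordinates of $P^j(x)$ are eventually monotone in $j$, and recurrence gives $P(x)=x$.

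In the triangular case, one coordinate solves a scalar periodic equation. Its values at the times $jT$ are monotone, and hence constant by recurrence. The other coordinate then also solves a scalar periodic equation, and the same argument applies.

Thus there are no subharmonics, and every invariant probability measure is carried by fixed points. By the variational principle, the entropy is zero. ∎

In particular, if one input makes a planar GES system respond stably at twice the forcing period, then another input makes it chaotic.

### C. Systems with several attractors

The proofs used GES only through two consequences: $Df(0)$ is Hurwitz, and $|\phi_t(x)|\le C|x|$ for all $t\ge0$. Theorems 1–3 therefore hold under these two assumptions. After a translation, this covers every smooth $f$ which has at least one exponentially stable equilibrium and satisfies $x^Tf(x)\le0$ for large $|x|$.

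### D. A converse for total positivity

By Theorem 1, an irreducible GES system has no horseshoe under any periodic input exactly when it is $k$-monotone for all $1\le k\le\min(p(f),n-1)$. Nonexpansive systems are the case $p(f)=0$.

At the other extreme, suppose a single Jacobian has $n-1$ eigenvalues with positive real part. Then $p(f)\ge n-1$, and horseshoes are excluded exactly when the compounds of every order preserve proper cones. In this form, the total positivity behind [5], [6] is necessary as well as sufficient.

## VI. Conclusion and future directions

We have determined which smooth GES systems acquire horseshoes under additive periodic inputs: completely in the plane, and index by index for irreducible systems in every dimension. Our inputs act on all coordinates and may be large, and the corresponding problem for bounded or underactuated inputs remains open. For $n\ge3$ we have not treated cascades, and we do not know whether the conditions which exclude all horseshoes also exclude positive entropy.

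## References

[1] A. Duvall and E. Sontag. Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs. arXiv:2310.03241, 2023.

[2] G. Russo, M. di Bernardo, and E. D. Sontag. Global entrainment of transcriptional systems to periodic inputs. *PLoS Comput. Biol.* 6, 2010.

[3] I. Karafyllis and M. Krstic. On the existence of almost periodic solutions with applications to global entrainment. arXiv:2607.10838, 2026.

[4] J. K. Hale and A. S. Somolinos. Competition for fluctuating nutrient. *J. Math. Biol.* 18, 1983.

[5] H. L. Smith. Periodic tridiagonal competitive and cooperative systems of differential equations. *SIAM J. Math. Anal.* 22, 1991.

[6] M. Margaliot and E. D. Sontag. Revisiting totally positive differential systems: A tutorial and new results. *Automatica* 101, 2019.

[7] E. D. Sontag. An observation regarding systems which converge to steady states for all constant inputs, yet become chaotic with periodic inputs. arXiv:0906.2166, 2009.

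[8] E. V. Nikolaev, S. J. Rahi, and E. D. Sontag. Subharmonics and chaos in simple periodically forced biomolecular models. *Biophys. J.* 114, 2018.

[9] Q. Wang and L.-S. Young. Strange attractors in periodically-kicked limit cycles and Hopf bifurcations. *Comm. Math. Phys.* 240, 2003.

[10] W. Ott and M. Stenlund. From limit cycles to strange attractors. *Comm. Math. Phys.* 296, 2010.

[11] J. Cheng and X.-S. Yang. Topological horseshoe induced by periodic switching between non-isochronous planar systems. arXiv:2604.26447, 2026.

[12] L. Wen. Homoclinic tangencies and dominated splittings. *Nonlinearity* 15, 2002.

[13] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[14] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

[15] E. Weiss and M. Margaliot. A generalization of linear positive systems with applications to nonlinear systems: Invariant sets and the Poincaré–Bendixson property. *Automatica* 123, 2021.

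[16] O. Y. Kushel. Cone-theoretic generalization of total positivity. *Linear Algebra Appl.* 436, 2012.

[17] S. Kobayashi and T. Nagano. On filtered Lie algebras and geometric structures III. *J. Math. Mech.* 14, 1965.

[18] A. A. Albert. Power-associative rings. *Trans. Amer. Math. Soc.* 64, 1948.

[19] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[20] O. G. do Rocio, L. A. B. San Martin, and A. J. Santana. Invariant cones and convex sets for bilinear control systems and parabolic type of semigroups. *J. Dyn. Control Syst.* 12, 2006.

[21] L. P. Eisenhart. *Non-Riemannian Geometry*. American Mathematical Society, 1927.

[22] B. Hassett and Y. Tschinkel. Geometry of equivariant compactifications of $\mathbb G_a^n$. *Int. Math. Res. Not.*, 1999.

[23] S. Sternberg. On the structure of local homeomorphisms of Euclidean $n$-space, II. *Amer. J. Math.* 80, 1958.

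[24] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map: The concept of anti-integrability. *Physica D* 43, 1990.

[25] J. Palis and F. Takens. *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press, 1993.

[26] W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[27] P. Berger. Abundance of non-uniformly hyperbolic Hénon-like endomorphisms. *Astérisque* 410, 2019.

[28] C. Pugh and M. Shub. Ergodic attractors. *Trans. Amer. Math. Soc.* 312, 1989.
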